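# The Exponent of Interactive Testing Against Independence: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two nodes observe the components of a finite-alphabet memoryless source and exchange $q$ messages to test against independence, with vanishing type I error probability. Xiang and Kim stated a single-letter formula for the optimal type II error exponent when each round has its own rate constraint. That statement cannot be proved at full strength, because a binary erasure source refutes it already for $q=2$. The correct exponent is determined here for every $q$ and all positive rates. The proof is short and self-contained, and it needs no types, covering lemma, or Markov lemma. As a corollary, the expression of Xiang and Kim is exact when only the sum of the rates is constrained.**

## I. INTRODUCTION

Berger [1] asked how well a hypothesis can be tested when the data are held at separate nodes and must be compressed before they are compared. Suppose that node 1 holds $X^n$, node 2 holds $Y^n$, and the pairs $(X_i,Y_i)$ are i.i.d. on a finite alphabet. In testing *against independence*, the nodes must choose between

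$$H_0:(X,Y)\sim p(x,y),\qquad H_1:(X,Y)\sim p(x)p(y).$$

How fast can the type II error probability decay when the communication rates are limited and the type I error probability must be small?

Ahlswede and Csiszár [2] answered this question for a single message. For general hypotheses, Han [3] and Shimokawa, Han, and Amari [4] gave improved tests, and exact exponents are known in some further cases [5], [6]. Xiang and Kim introduced the interactive problem, first with two rounds [7] and then with $q$ rounds [8]. Their main theorem [8, Theorem 2] says that it is optimal to quantize in each round and send the full quantization index.

The closest later work concerns the *total* amount of communication. Katz, Piantanida, and Debbah [9] proved achievability by the method of types, in detail for two messages and in outline for more, and gave a converse for two messages. Hadar, Liu, Polyanskiy, and Shayevitz [10, Theorem 4] gave a general form of the multiletter divergence bound of [8]. Combined with a tensorization argument that goes back to Kaspi [11] (see also [12]–[14]), this bound yields a sum-rate converse for every $q$. Liu [15, Section II] reviews both ingredients.

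This paper gives a simple proof of as much of [8, Theorem 2] as is true, and corrects the rest. **The theorem as stated is false** (Proposition 1), because a node can send part of its index and let the other node return the remainder as a check. Theorem 2 gives the true exponent for all positive per-round rates. Corollary 1 recovers the achievability half of the original statement, and both halves of its sum-rate form.

The main simplification is in achievability. The nodes sample the auxiliary sequences exactly and send hashes of their whole history. The law of large numbers then controls the type I error, and a single change of measure replaces the type counting of [9], for all $q$ at once. The sampling rule is due to Li and El Gamal [16], and its use in place of covering and packing lemmas is due to Li and Anantharam [17]. Identifying a shared sample by hashing appears in Braverman and Rao [12], and hashing a whole history is the idea behind tree codes [18]. The converse uses known ingredients, namely the divergence bound of [8], [10] and Kaspi's auxiliary variable, and we prove what we need of both. The added step is to apply the single-letterization to every prefix of the conversation.

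Section II recalls the one-way result and introduces two sources. Section III contains the main theorem, the counterexample, and the proofs. Section IV examines the binning region proposed in [8].

Logarithms are to base 2. Boldface denotes $n$-sequences, so that $\mathbf X=X^n$, and $Y_{i+1}^n=(Y_{i+1},\dots,Y_n)$. Probabilities under $H_0$ and $H_1$ are written $P_0$ and $P_1$. Entropies, mutual informations, and pmfs written $p$ always refer to $H_0$.

## II. ONE-WAY TESTING AGAINST INDEPENDENCE

Suppose that node 1 sends one index of rate $R_1$ and node 2 decides. Let $\theta_1(R_1)$ be the best type II error exponent with vanishing type I error probability. The following result is included for comparison and is not used in the proofs.

**Theorem 1 (Ahlswede and Csiszár [2]):**

$$\theta_1(R_1)=\max_{p(u|x):\,I(U;X)\le R_1}I(U;Y).$$

**Example 1:** In the *forward erasure source*, $X$ is a uniform bit. Independently of its value, the bit is erased with probability $1/2$, in which case $Y=\mathsf e$. Otherwise $Y=X$. Here $I(X;Y)=H(X|Y)=1/2$, and $I(U;Y)=I(U;X)/2$ for every $p(u|x)$. A one-way test therefore needs rate 1 to reach the exponent $1/2$.

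**Example 2:** The *backward erasure source* has the roles exchanged: $Y$ is a uniform bit and $X$ is its erased version.

## III. INTERACTIVE TESTING AGAINST INDEPENDENCE

Let $S_l$ and $T_l$ denote the sources at the sender and the recipient of round $l$. Thus $(S_l,T_l)=(X,Y)$ for odd $l$, and $(S_l,T_l)=(Y,X)$ for even $l$. Fix $q\ge1$ and $R_1,\dots,R_q>0$. A test of length $n$ has two parts.

- In round $l=1,\dots,q$, the sender transmits an index $M_l$, which is a function of $(\mathbf S_l,M^{l-1})$ with at most $2^{nR_l}$ values.
- The last recipient declares $H_0$ or $H_1$ as a function of $(\mathbf T_q,M^q)$.

For even $q$ this is the model of [8]. Let $\beta_n^*(\epsilon)$ be the least value of $P_1\{\text{declare }H_0\}$ among tests with $P_0\{\text{declare }H_1\}\le\epsilon$, and put

$$\theta_q(R_1,\dots,R_q)=\lim_{\epsilon\to0}\liminf_{n\to\infty}-\frac1n\log\beta_n^*(\epsilon).$$

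Everything below holds equally with $\limsup$ in place of $\liminf$.

A *chain* is a tuple $U^q$ of finite-valued random variables with $p(u^q|x,y)=\prod_l p(u_l|u^{l-1},s_l)$. For a chain, write

$$a_l=I(U_l;S_l|T_l,U^{l-1}),\qquad b_l=I(U_l;T_l|U^{l-1}),\qquad c_l=I(U_l;S_l|U^{l-1}).$$

Since $U_l\to(U^{l-1},S_l)\to T_l$, we have $c_l=a_l+b_l$. Expanding $I(S_l,U_l;T_l|U^{l-1})$ in two ways gives $I(X;Y|U^{l-1})=b_l+I(X;Y|U^l)$, and hence

$$\sum_{l\le k}b_l=I(X;Y)-I(X;Y|U^k).\tag{1}$$

The assertion of [8, Theorem 2] is that $\theta_q$ equals

$$\theta_q^{\rm XK}(R_1,\dots,R_q)=\max\Big\{\sum_{l=1}^q b_l:\ c_l\le R_l\text{ for all }l\Big\},\tag{2}$$

where the maximum is over chains with $|\mathcal U_l|\le|\mathcal S_l|\prod_{j<l}|\mathcal U_j|+1$. (The objective is printed there as $\sum_l c_l$. This is a misprint, since it would give a positive exponent for independent sources. The intended form (2) appears for $q=2$ in [8, Remark 2].)

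The true exponent is the following.

**Theorem 2:** For every finite-alphabet source, every $q\ge1$, and all $R_1,\dots,R_q>0$,

$$\theta_q(R_1,\dots,R_q)=\max\Phi(U^q),\qquad \Phi(U^q):=\min_{0\le k\le q}\Big[\sum_{l\le k}b_l+\sum_{l>k}(R_l-a_l)\Big],\tag{3}$$

where the maximum is over chains with $a_l\le R_l$ for all $l$. It suffices to take $|\mathcal U_l|\le|\mathcal S_l|+2q$.

**Corollary 1:** For all positive rates, $\theta_q\ge\theta_q^{\rm XK}$. Moreover, for every $R>0$,

$$\sup_{\substack{R_1,\dots,R_q>0\\R_1+\dots+R_q=R}}\theta_q(R_1,\dots,R_q)=\max\Big\{\sum_{l=1}^q b_l:\ \sum_{l=1}^q c_l\le R\Big\},\tag{4}$$

where it suffices to take $|\mathcal U_l|\le|\mathcal S_l|+1$.

**Remark 1:** In the test below, $k$ is the last round through which the nodes agree on the auxiliary sequences. Under $H_1$, each round of agreement costs an exponent $b_l$, and each round of undetected disagreement costs $R_l-a_l$.

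We first show, without using Theorem 2, that (2) can be strictly too small.

**Proposition 1 (Counterexample):** For the forward erasure source, let $R_1,R_2>1/2$ and $3R_1+2R_2<3$, for instance $R_1=R_2=0.55$. Then

$$\theta_2(R_1,R_2)\ge\tfrac12>\theta_2^{\rm XK}(R_1,R_2).$$

*Proof:* Take $\delta>0$ with $1/2+2\delta<R_1$, and let $r=\lceil n(1/2+2\delta)\rceil$. Given a permutation $\pi$ of the set $\{0,1\}^n$, split $\pi(\mathbf x)$ into its first $r$ bits $f(\mathbf x)$ and its last $n-r$ bits $g(\mathbf x)$. Consider the following test, which meets both rate constraints for large $n$.

1. Node 1 sends $f(\mathbf X)$.
2. Node 2 finds a string $\hat{\mathbf X}$ consistent with $f(\mathbf X)$ and with the unerased symbols of $\mathbf Y$, using a fixed string if there is none. It returns $g(\hat{\mathbf X})$.
3. Node 1 declares $H_0$ exactly when $g(\hat{\mathbf X})=g(\mathbf X)$.

Under $H_1$, the string $g(\mathbf X)$ is uniform and independent of $(f(\mathbf X),\mathbf Y)$. The type II error probability is therefore exactly $2^{-(n-r)}$ for every $\pi$.

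Under $H_0$, there are at most $n(1/2+\delta)$ erasures with probability tending to one. For a uniformly random $\pi$, each wrong way of filling them matches $f(\mathbf X)$ with probability at most $2^{-r}$. Some $\pi$ thus has type I error probability at most $o(1)+2^{-n\delta}$. Letting $\delta\to0$ gives $\theta_2\ge1/2$.

Now suppose that $\theta_2^{\rm XK}\ge1/2$. The maximum in (2) is attained by compactness. By (1), some chain with $c_1\le R_1$ and $c_2\le R_2$ then has $I(X;Y|U_1,U_2)=0$. Together with $U_2\to(U_1,Y)\to X$, this gives

$$p(x|u_1,y)=p(x|u_1,u_2,y)=p(x|u_1,u_2)\quad\text{whenever }p(u_1,u_2,y)>0.$$

Fix $u_1$ with $\eta:=H(X|U_1=u_1)>0$. The three pmfs $p(\cdot|u_1,y)$, for $y=0,1,\mathsf e$, are distinct: two are different point masses and the third has entropy $\eta$. The display therefore shows that $U_2$ determines $Y$ given $U_1=u_1$. Hence

$$I(U_2;Y|U_1=u_1)=H(Y|U_1=u_1)=1+\tfrac12\eta\ge\tfrac32\eta.$$

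The lower bound $\frac32\eta$ is trivial when $\eta=0$. Averaging over $u_1$ gives

$$R_2\ge c_2\ge\tfrac32H(X|U_1)=\tfrac32(1-c_1)\ge\tfrac32(1-R_1),$$

which contradicts $3R_1+2R_2<3$. ∎

**Remark 2:** The converse in [8] takes $U_1=(M_1,X^{i-1},Y^{i-1})$ and $U_2=M_2$ at time $i$, and asserts that $U_2\to(U_1,Y_i)\to X_i$. This Markov relation can fail. For the forward erasure source, let $n=2$, $M_1=X_1\oplus X_2$, $M_2=Y_2$, and $i=1$. Given $M_1$ and $Y_1=\mathsf e$, the bit $X_1$ is uniform, yet $M_2$ reveals it whenever $M_2\ne\mathsf e$.

The remaining proofs use one operation on chains. To *dilute* a chain by $\lambda\in(0,1)$, include an independent coin in $U_1$, follow the chain with probability $\lambda$, and use constants otherwise. This multiplies every $a_l$, $b_l$, and $c_l$ by $\lambda$.

### Proof of Achievability for Theorem 2

Fix a chain with $a_l\le R_l$ for all $l$. By diluting it and letting $\lambda\to1$, we may assume that these inequalities are strict. Take $\delta>0$ with $a_l+\delta<R_l$ for all $l$. On boldface arguments, $p$ denotes the $n$-fold product pmf.

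*The test.* Call $\mathbf u^l=(\mathbf u_1,\dots,\mathbf u_l)$ a *path* of length $l$. Give every path of length $l\in\{1,\dots,q\}$ a weight $Z(\mathbf u^l)\sim\mathrm{Exp}(1)$ and a hash that is uniform on $N_l=\lfloor2^{nR_l}\rfloor-1$ values. All weights and hashes are independent of each other and of the sources. One further index in each round is reserved to signal rejection.

Each node keeps its own path, initially empty. Round $l$ proceeds as follows.

- The sender extends its path $\mathbf u^{l-1}$ by the $\mathbf u_l$ that minimizes $Z(\mathbf u^l)/p(\mathbf u_l|\mathbf u^{l-1},\mathbf s_l)$. It sends the hash of the whole extended path.
- The recipient lists the extensions $\mathbf u^l$ of *its own* path $\mathbf u^{l-1}$ that satisfy

$$p(\mathbf u_l|\mathbf u^{l-1},\mathbf t_l)\ge2^{n(b_l-\delta)}\,p(\mathbf u_l|\mathbf u^{l-1}),\tag{5}$$

$$Z(\mathbf u^l)\le2^{n(a_l+\delta)}\,p(\mathbf u_l|\mathbf u^{l-1},\mathbf t_l).\tag{6}$$

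If exactly one listed path has the received hash, the recipient adopts it. Otherwise it rejects, and all later messages signal rejection. The test declares $H_0$ exactly when no node rejects. Each node's path has positive probability jointly with its own observation, so the conditional pmfs above are well defined.

*Two observations.* Say that a *false match* occurs in round $l$ if a listed path other than the sender's has the sender's hash. Condition on the sources and on the weights and hashes of paths shorter than $l$. Since $P\{Z\le z\}\le z$, condition (6) makes the expected list size at most $2^{n(a_l+\delta)}$. Under either hypothesis, the conditional probability of a false match is therefore at most

$$\gamma_l:=2^{n(a_l+\delta)}/N_l\le2\cdot2^{-n(R_l-a_l-\delta)}\qquad(n\text{ large}).\tag{7}$$

Next, let $\mathbf U^q$ be the *reference path*, obtained by applying the sender's rule in every round to one common path. For any pmf $w$, the minimum of independent exponentials with rates $w(u)$ is $\mathrm{Exp}(1)$, and its location has pmf $w$. Each round uses fresh weights. Hence, given the sources and under either hypothesis, $\mathbf U^q$ has exactly the pmf $\prod_l p(\mathbf u_l|\mathbf u^{l-1},\mathbf s_l)$.

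*Type I error.* Under $H_0$, the tuple $(\mathbf X,\mathbf Y,\mathbf U^q)$ is i.i.d. across time. By the law of large numbers, in probability,

$$\frac1n\log\frac{p(\mathbf U_l|\mathbf U^{l-1},\mathbf T_l)}{p(\mathbf U_l|\mathbf U^{l-1})}\to b_l,\qquad \frac1n\log\frac{p(\mathbf U_l|\mathbf U^{l-1},\mathbf S_l)}{p(\mathbf U_l|\mathbf U^{l-1},\mathbf T_l)}\to c_l-b_l=a_l.$$

Also, $Z(\mathbf U^l)\le n\,p(\mathbf U_l|\mathbf U^{l-1},\mathbf S_l)$ with probability $1-e^{-n}$. So, with probability tending to one, the reference path satisfies (5) and (6) in every round and, by (7), no false match occurs. Both nodes then follow the reference path, and $H_0$ is declared.

*Type II error.* Let $E_k$ be the event that the first $k$ rounds end without rejection and with equal paths. On $E_k$, the common path is $\mathbf U^k$, and it satisfies (5) for every $l\le k$. Any value $(\mathbf x,\mathbf y,\mathbf u^k)$ that can occur on $E_k$ therefore has $P_1$-probability

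$$\begin{aligned}
p(\mathbf x)p(\mathbf y)\prod_{l\le k}p(\mathbf u_l|\mathbf u^{l-1},\mathbf s_l)
&\le2^{-n\sum_{l\le k}(b_l-\delta)}\,p(\mathbf x)p(\mathbf y)\prod_{l\le k}\frac{p(\mathbf u_l|\mathbf u^{l-1},\mathbf x)\,p(\mathbf u_l|\mathbf u^{l-1},\mathbf y)}{p(\mathbf u_l|\mathbf u^{l-1})}\\
&=2^{-n\sum_{l\le k}(b_l-\delta)}\,p(\mathbf u^k)\,p(\mathbf x|\mathbf u^k)\,p(\mathbf y|\mathbf u^k).
\end{aligned}$$

The last three factors form a pmf, so summing gives $P_1(E_k)\le2^{-n\sum_{l\le k}(b_l-\delta)}$.

Once the two paths differ, they differ in all later rounds. If $H_0$ is declared, there is thus a $k\in\{0,\dots,q\}$ such that $E_k$ holds and every later round has a false match. Applying (7) round by round,

$$P_1\{\text{declare }H_0\}\le\sum_{k=0}^qP_1(E_k)\prod_{l>k}\gamma_l\le(q+1)2^q\,2^{-n(\Phi(U^q)-q\delta)}.$$

By Markov's inequality, some realization of the weights and hashes has both error probabilities at most three times their averages. This realization is a deterministic test. Letting $\delta\to0$ gives $\theta_q\ge\Phi(U^q)$. ∎

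### Proof of the Converse for Theorem 2

Take a test with type I error probability at most $\epsilon$ and type II error probability $\beta$. Append its decision as a one-bit message $M_{q+1}$, and write $M=M^{q+1}$. Then $M$ is a chain for the source $(\mathbf X,\mathbf Y)$. Denote its three information quantities by $A_l,B_l,C_l$. They satisfy $C_l=H(M_l|M^{l-1})$, so $C_l\le nR_l$ for $l\le q$, and $B_{q+1}\le1$.

Given the earlier messages, each message constrains only one of the two sequences. Hence every event $\{M^k=m^k\}$ is a *rectangle*, that is, a product set in $\mathcal X^n\times\mathcal Y^n$. We use this fact twice.

*Multiletter bound.* Let $\mathcal F_m\times\mathcal G_m$ be the rectangle of $m$, so that $P_1\{M=m\}=p(\mathcal F_m)p(\mathcal G_m)$. Since $p(\mathbf x|m)$ is supported on $\mathcal F_m$, its divergence from $p(\mathbf x)$ is at least $-\log p(\mathcal F_m)$. The same holds for $\mathbf y$ and $\mathcal G_m$. Averaging over $m$ under $H_0$ gives the second inequality in

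$$(1-\epsilon)\log\frac1\beta-1\le D(P_{0,M}\|P_{1,M})\le I(M;\mathbf X)+I(M;\mathbf Y)-H(M)=\sum_{l=1}^{q+1}B_l.\tag{8}$$

The first inequality is data processing applied to the decision, and the equality is the chain rule.

*Single-letterization.* Let $W_i=(X^{i-1},Y_{i+1}^n)$. Conditioning on $(W_i,X_i)$ or on $(W_i,Y_i)$ fixes one member of every source pair, which makes $\mathbf X$ and $\mathbf Y$ independent. Conditioning further on a rectangle preserves independence. Thus, for all $i$ and all $k\ge0$,

$$\mathbf X\to(M^k,W_i,X_i)\to\mathbf Y,\qquad \mathbf X\to(M^k,W_i,Y_i)\to\mathbf Y.\tag{9}$$

Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of the sources. Set

$$(X,Y)=(X_Q,Y_Q),\qquad U_1=(Q,W_Q,M_1),\qquad U_l=M_l\quad(2\le l\le q).$$

The pair $(X,Y)$ has pmf $p(x,y)$ and is independent of $(Q,W_Q)$. Since $M_l$ is a function of $(\mathbf S_l,M^{l-1})$, relation (9) with $k=l-1$ shows that $U^q$ is a chain.

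For odd $l$, the second relation in (9), with $k=l-1$ and $k=l$, gives

$$A_l=\sum_iI(M_l;X_i|M^{l-1},X^{i-1},\mathbf Y)=\sum_iI(M_l;X_i|M^{l-1},W_i,Y_i)=na_l.$$

For even $l$, the first relation gives

$$A_l=\sum_iI(M_l;Y_i|M^{l-1},\mathbf X,Y_{i+1}^n)=\sum_iI(M_l;Y_i|M^{l-1},W_i,X_i)=na_l.$$

Consequently, for $l\le q$,

$$0\le B_l=C_l-A_l\le n(R_l-a_l).\tag{10}$$

In particular, $a_l\le R_l$. For $1\le k\le q$, the chain rule gives

$$I(\mathbf X;\mathbf Y|M^k)=\sum_iI(X_i;\mathbf Y|M^k,X^{i-1})\ge\sum_iI(X_i;Y_i|M^k,W_i)=nI(X;Y|U^k).$$

Applying (1) to both chains, we obtain

$$\sum_{l\le k}B_l\le n\sum_{l\le k}b_l,\tag{11}$$

which is also true for $k=0$. In (8), bound the first $k$ terms by (11), the next $q-k$ by (10), and the last by 1. Minimizing over $k$ yields

$$(1-\epsilon)\log(1/\beta)\le n\Phi(U^q)+2.$$

Divide by $n$, and let $n\to\infty$ and then $\epsilon\to0$. Together with achievability, this proves (3) with a supremum over all chains satisfying $a_l\le R_l$.

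To finish, apply the following standard support lemma, holding all $2q$ numbers $a_l,b_l$ fixed. It gives the cardinality bound, and the supremum is then attained by compactness. ∎

**Lemma 1:** Let $f_0,\dots,f_d$ be linear combinations of $a_1,b_1,\dots,a_q,b_q$. Every chain can be replaced by one with $|\mathcal U_l|\le|\mathcal S_l|+d$ for all $l$, the same values of $f_1,\dots,f_d$, and no smaller value of $f_0$.

*Proof:* Treat $l=1,\dots,q$ in this order, and each $u^{l-1}$ of positive probability in turn. Keep the pmfs $p(x,y,u_{l+1}^q|u^l)$ fixed, and replace $p(u_l|u^{l-1})$ by weights $w(u_l)\ge0$ on its support such that

$$\sum_{u_l}w(u_l)\,p(s_l|u^l)=p(s_l|u^{l-1})\quad\text{for all }s_l\in\mathcal S_l.$$

These equations force $\sum w(u_l)=1$. Since $p(t_l|s_l,u^l)=p(t_l|s_l,u^{l-1})$, the law of $(X,Y,U^{l-1})$ is unchanged and the result is again a chain.

Each $f_j$ is a linear combination of the entropies $H(X|U^k)$ and $H(Y|U^k)$, so it is affine in $w$. Add the $d$ equations that fix $f_1,\dots,f_d$, and maximize $f_0$ over the resulting nonempty polytope. A maximizing vertex has at most $|\mathcal S_l|+d$ nonzero weights. Finally, relabel the surviving values of $u_l$ separately for each $u^{l-1}$. ∎

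### Proof of Corollary 1

If $c_l\le R_l$ for all $l$, then $R_l-a_l\ge b_l$, so $\Phi(U^q)=\sum_lb_l$. This proves $\theta_q\ge\theta_q^{\rm XK}$. It also proves "$\ge$" in (4), because after an arbitrarily slight dilution there are rates $R_l>c_l$ with sum $R$.

For "$\le$", put $a=\sum_la_l$ and $b=\sum_lb_l$. The terms $k=q$ and $k=0$ of (3) give $\Phi(U^q)\le\min\{b,R-a\}$. If $a+b\le R$, the chain is already feasible in (4), with value $b$. Otherwise dilute it by $\lambda=R/(a+b)$. The diluted chain is feasible and has value $\lambda b=R-\lambda a\ge R-a$.

The cardinality bound follows from Lemma 1 with $f_0=\sum_lb_l$ and $f_1=\sum_lc_l$. ∎

## IV. RELATIONSHIP TO BINNING AND INTERACTIVE COMPRESSION

In Kaspi's interactive source coding problem [11], round $l$ costs the Wyner–Ziv rate $a_l$. The test above spends this rate on conveying $\mathbf U_l$, and spends the surplus $R_l-a_l$ on checking everything conveyed so far.

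Xiang and Kim also proposed a description of the tradeoff based on binning [8, Proposition 1], which they stated to be equivalent to (2). With the same index misprint corrected, its conditions are

$$a_l\le R_l\ \text{ for all }l,\qquad \theta\le\sum_lb_l,\qquad \theta\le\sum_l(R_l-a_l).\tag{12}$$

These retain only the terms $k=q$ and $k=0$ of (3), so they form an outer bound. The omitted terms express the fact that surplus rate cannot check a message that has not yet been sent. The next example shows that they cannot be dropped in general.

**Example 3 (The order of the rounds matters):** Take the backward erasure source with $R_1=R_2=1/2$. The chain with $U_1$ constant and $U_2=Y$ satisfies (12) with $\theta=1/2$. We show that nevertheless $\theta_2(1/2,1/2)<1/2$.

Otherwise, Theorem 2 provides a chain with $\Phi(U^2)\ge1/2$. The term $k=2$ and (1) give $b_1+b_2=1/2$ and $I(X;Y|U^2)=0$. The terms $k=0$ and $k=1$ then give $c_1+c_2\le1$ and $c_2\le1/2$.

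The pair $(X,Y)$ is uniform on the four points

$$(0,0),\quad(\mathsf e,0),\quad(\mathsf e,1),\quad(1,1).$$

Each $p(x,y|u^2)$ is a product pmf, so it is supported on one point or on two consecutive points of this list. Since $H(X,Y|U^2)=2-c_1-c_2\ge1$, it must be uniform on two consecutive points. Each end point has probability $1/4$. The first two points and the last two points therefore each form the support with probability $1/2$, and the middle two never do.

It follows that $U^2$ determines $Y$ and that $U^2\to Y\to X$. Since also $U_1\to X\to Y$,

$$p(u_1|Y=0)=p(u_1|X=\mathsf e)=p(u_1|Y=1).$$

Hence $c_2=H(Y|U_1)=1$, which contradicts $c_2\le1/2$.

Of the two descriptions in [8], then, (2) is an inner bound and (12) is an outer bound, and each can be strict with two rounds. Both give (4) when the total rate may be divided freely among the rounds.
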